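# ADDING PSEUDOMONOTONE OPERATORS: EQUILIBRIUM PROBLEMS THAT ARE DIMENSION-FREE BUT EXPONENTIALLY HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid extragradient methods seek a common solution of an equilibrium problem and a pseudomonotone variational inequality, and they assume that one exists. We drop this assumption and add the operators instead. On a bounded closed convex subset of a Hilbert space, the equilibrium problem formed by a monotone bifunction, a continuous strongly monotone operator and $m$ bounded continuous pseudomonotone operators has a nonempty compact solution set. No weak continuity is needed. If the operators are Lipschitz and the pseudomonotone ones are pseudomonotone on the whole space, then monotonicity in place of strong monotonicity suffices to reach residual $\varepsilon$ with $(2m+1)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ exact evaluations, in any dimension. An exponential cost is unavoidable: two pseudomonotone operators and a linear monotone one can require $\exp(c\varepsilon^{-1/2})$ evaluations, even for randomized methods. With one pseudomonotone operator, the same lower bound holds for deterministic methods whose evaluations carry arbitrarily small positive errors.

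**Key Words and Phrases:** Equilibrium problem, pseudomonotone variational inequality, sum of operators, existence, oracle complexity.

**2020 Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15, 68Q17.

## 1. Introduction

Many algorithms have been designed to solve an equilibrium problem, a variational inequality and a fixed point problem simultaneously. Their convergence theorems usually start from the hypothesis that the problems have a solution in common. This paper examines what remains when they do not.

We first recall the relevant methods. Korpelevich's extragradient method [14] is
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).\tag{1.1}$$
Nadezhkina and Takahashi [17] combined it with a CQ step and obtained strong convergence for monotone $A$. Ceng, Teboulle and Yao [5] treated pseudomonotone, weak-to-strong continuous $A$, with weak convergence. Yao, Liou and Kang [20] coupled (1.1) and the CQ step with a monotone bifunction $F$, an inverse-strongly monotone mapping $B$, and the $W$-mapping of nonexpansive mappings $S_n$. They characterized the strong convergence of the resulting method under the hypothesis
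$$\Omega:=EP(F,B)\cap VI(C,A)\cap\bigcap_{n}Fix(S_n)\ne\emptyset .\tag{1.2}$$

Every point of $\Omega$ solves the single equilibrium problem obtained by adding $A$, $B$ and the monotone mapping $I-W$. That problem still makes sense when $\Omega$ is empty. Allowing several pseudomonotone mappings, we are led to finding $z\in C$ with
$$F(z,y)+\langle Gz,y-z\rangle\ge0\quad\forall y\in C,\qquad G=B+A_1+\dots+A_m,\tag{1.3}$$
where $B$ is monotone and each $A_i$ is pseudomonotone in the sense of Karamardian [12].

**Remark 1.1.** (1) Let $F=0$ and let the operators be Lipschitz. If the summands have a common solution $p$, then $\langle Gx,x-p\rangle\ge0$ on $C$, and (1.1) applied to $G$ reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps [8]. Without a common solution there need be no such $p$.

(2) It is observed in [20, Remark 1.1] that $A+N_C$ need not be maximal monotone, so the theory of sums of monotone operators does not apply. Even adding a multiple of the identity can destroy pseudomonotonicity [19]. Existence results for perturbed problems therefore typically assume that pseudomonotonicity survives the perturbation [7, 10], or use the different, topological pseudomonotonicity of Brézis [4].

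(3) Treating $G$ as an arbitrary Lipschitz mapping gives nothing. On an infinite-dimensional ball such a problem may have no approximate solutions [16]. In finite dimensions the number of evaluations can grow exponentially with the dimension [11].

This raises a question: *is problem (1.3) solvable in infinite dimensions, and what does it cost to give up (1.2)?*

We answer both parts for bounded $C$. Theorem 3.1 gives existence when $B$ is strongly monotone and approximate solutions when $B$ is monotone. Theorem 3.2 gives a method whose cost is independent of the dimension. Theorem 3.3 shows that the polynomial bound in Remark 1.1(1) is lost. For each fixed $m\ge2$ and operators defined on the whole space, the worst-case number $\mathcal N(\varepsilon)$ of exact evaluations satisfies
$$c\,\varepsilon^{-1/2}\le\log\mathcal N(\varepsilon)\le c_m\,\varepsilon^{-2}\log(1/\varepsilon)$$
for small $\varepsilon$. We know of no earlier dimension-free upper bound, or superpolynomial lower bound, for a fixed number of pseudomonotone summands.

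Several ingredients have precedents. Lemma 3.6 is a finite-difference form of the first-order criterion in [13]. Enumerating all runs of a procedure that needs only a few correct guesses is a device from learning theory [2]. The vectors (3.4) are the usual dyadic factorization of a triangular matrix; see [15] for triangular truncation and [9] for its role in nonsymmetric Galerkin problems. Hiding a tube in a vector field comes from [11], hiding a random path from [1], and choosing an isometry adaptively from [18].

## 2. Preliminaries

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set, with metric projection $P_C$. A mapping $A$ is *pseudomonotone* on a set if
$$\langle Ax,y-x\rangle\ge0\ \Rightarrow\ \langle Ay,y-x\rangle\ge0$$
for all $x,y$ in that set. This property is preserved by multiplication with a positive function. It also passes from $A$ to $QAQ^*$ when $Q$ is bounded and linear.

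A mapping $B$ is *$\mu$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\mu\|x-y\|^2$, where $\mu>0$, and *monotone* if this holds with $\mu=0$. It is *$1$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2$. A mapping is *$(w,s)$-continuous* if it takes weakly convergent sequences to norm convergent ones.

The bifunction $F:C\times C\to\mathbb R$ always satisfies the conditions of [3]:

(H1) $F(x,x)=0$;

(H2) $F(x,y)+F(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(H4) $F(x,\cdot)$ is convex and lower semicontinuous.

The solution set of (1.3) is denoted by $EP(F,G)$, and by $VI(C,G)$ when $F=0$.

**Lemma 2.1.** ([6]) *For $\lambda>0$ and $x\in H$ there is exactly one $z=T_\lambda x\in C$ such that*
$$F(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0\quad\forall y\in C.$$
*The mapping $T_\lambda:H\to C$ is nonexpansive.*

Hence $z\in EP(F,G)$ if and only if $z=T_\lambda(z-\lambda Gz)$. We measure accuracy by the *residual*
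$$\operatorname{res}(x)=\|x-T_1(x-Gx)\|,\qquad x\in C.$$
For $F=0$ we have $T_\lambda=P_C$.

A *method* knows $C$, $F$ and $B$ and may compute with them freely. It learns about the $A_i$ only through calls, and finally outputs a point of $C$. There are two kinds of calls.

1. An *exact call* at $x\in H$ returns $A_1x,\dots,A_mx$.
2. In an *inexact call* the method chooses $x$ and any tolerance $\tau>0$, and receives these vectors with errors of norm at most $\tau$.

## 3. Main results

We state the three theorems first. Throughout, $m\ge1$ and $G$ is as in (1.3).

**Theorem 3.1.** *Let $C$ be bounded. Let $A_1,\dots,A_m:C\to H$ be bounded, continuous and pseudomonotone, and let $B:C\to H$ be continuous.*

*(a) If $B$ is strongly monotone, then $EP(F,G)$ is nonempty and norm compact.*

*(b) If $B$ is monotone, then $\inf_C\operatorname{res}=0$.*

In particular, for such $C$ and $A$, the operator $I+\lambda(A+N_C)$ is onto for every $\lambda>0$, even though $A+N_C$ need not be monotone.

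For the next theorem put $\hat A x=Ax/\|Ax\|$ if $Ax\ne0$, and $\hat Ax=0$ otherwise.

**Theorem 3.2.** *Let $C$ lie in the closed unit ball. Let $A_1,\dots,A_m:H\to H$ be pseudomonotone on $H$, and let $B:C\to H$ be monotone. Assume that these mappings have Lipschitz constants with sum at most $L$.*

*(a) Let $B$ be $\mu$-strongly monotone, $\mu\le L$. Put*
$$\kappa=\frac{\mu}{4L},\qquad\lambda=\frac{\mu}{2L^2},\qquad r_n=2(1-\kappa^2)^{n/2}.$$
*Fix $x_0\in C$. For every $y\in EP(F,G)$ one can choose successively*
$$x_{n+1}\in\{T_\lambda(x_n-\lambda Gx_n)\}\cup\{P_C(x_n\pm\kappa r_n\hat A_ix_n):1\le i\le m\}\tag{3.1}$$
*so that $\|x_n-y\|\le r_n$ for all $n$.*

*(b) Let $L\le1$ and $0<\varepsilon<1$. There is a deterministic method that finds $x$ with $\operatorname{res}(x)\le\varepsilon$ using at most $(2m+1)^{n+1}$ exact calls, where $n=\lceil512\,\varepsilon^{-2}\log(12/\varepsilon)\rceil$.*

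**Theorem 3.3.** *Let $C$ be the closed unit ball of $H=\ell^2$ and let $F=0$. There is an absolute constant $c>0$ such that, for every sufficiently small $\varepsilon>0$, some linear $1$-inverse-strongly monotone $B$ has the following two properties. In both, the $A_i$ range over the pseudomonotone $(w,s)$-continuous mappings $H\to H$ for which the Lipschitz constants of $B,A_1,\dots,A_m$ have sum at most $1$.*

*(a) Let $m=2$. For every method, deterministic or randomized, that makes at most $\exp(c\varepsilon^{-1/2})$ exact calls, there are $A_1,A_2$ for which the output has residual greater than $\varepsilon$ with probability at least $3/4$.*

*(b) Let $m=1$. For every deterministic method that makes at most $\exp(c\varepsilon^{-1/2})$ inexact calls, there are a mapping $A_1$ and admissible answers for which the output has residual greater than $\varepsilon$.*

The proofs are organized as a sequence of lemmas. The first provides the compactness that weak continuity would otherwise supply.

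**Lemma 3.4.** *Let $A:C\to H$ be bounded, continuous and pseudomonotone. If a net $(x_\iota)$ in $C$ converges weakly to $x$, then $\limsup_\iota\langle Ax_\iota,x-x_\iota\rangle\le0$.*

*Proof.* Otherwise $\langle Ax_\iota,x-x_\iota\rangle\ge\gamma>0$ along a subnet. Fix $z\in C$ and put $y=x+t(z-x)$. Since $A$ is bounded, for all small $t>0$ we have $\langle Ax_\iota,y-x_\iota\rangle\ge0$ along this subnet. Therefore $\langle Ay,y-x_\iota\rangle\ge0$.

Passing to the weak limit gives $\langle Ay,z-x\rangle\ge0$, and letting $t\downarrow0$ gives $\langle Ax,z-x\rangle\ge0$. Now take $z=x_\iota$. Pseudomonotonicity yields $\langle Ax_\iota,x_\iota-x\rangle\ge0$, a contradiction. ∎

*Proof of Theorem 3.1.* (a) Consider a net $(x_\iota)$ in $C$ such that, for each $y\in C$, eventually
$$F(x_\iota,y)+\langle Gx_\iota,y-x_\iota\rangle\ge0.\tag{3.2}$$
We claim that a subnet converges in norm to a solution. We may assume that $x_\iota\rightharpoonup x\in C$. Let $\mu$ be the modulus of $B$. By (3.2) with $y=x$ and by (H2), eventually
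$$\mu\|x_\iota-x\|^2\le-F(x,x_\iota)+\sum_{i=1}^m\langle A_ix_\iota,x-x_\iota\rangle+\langle Bx,x-x_\iota\rangle .$$
The upper limit of the right side is at most $0$, by (H1), (H4) and Lemma 3.4. So $x_\iota\to x$ in norm.

Now (3.2), (H2) and (H4) give $F(y,x)\le\langle Gx,y-x\rangle$ for all $y\in C$. With $y_t=x+t(y-x)$ it follows that
$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)t\langle Gx,y-x\rangle .$$
Dividing by $t$ and using (H3), we get $x\in EP(F,G)$. This proves the claim.

For each polytope $K\subset C$, let $T_1^K$ be the mapping of Lemma 2.1 for the restriction of $F$ to $K$. By Brouwer's theorem, $x\mapsto T_1^K(x-Gx)$ has a fixed point $x_K\in K$. The net $(x_K)$, directed by inclusion, satisfies (3.2), so a solution exists. Applying the claim to nets of solutions proves compactness.

(b) For $\mu>0$ take $y\in EP(F,G+\mu I)$. Then $y=T_1(y-Gy-\mu y)$, and so
$$\operatorname{res}(y)\le\mu\|y\|.\tag{3.3}$$
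Let $\mu\downarrow0$. ∎

**Example 3.5.** The infimum in (b) need not be attained. On the unit ball of $\ell^2$ let $Ex=(x_n/n)_n$ and $b=(1/n)_n$, and put
$$F=0,\qquad Bx=Ex-b,\qquad A_1x=(2-\|x\|)b.$$
Then $B$ is $1$-inverse-strongly monotone, $A_1$ is Lipschitz and pseudomonotone, and $Gx=Ex+(1-\|x\|)b$. An interior solution would put $b$ in the range of $E$, which is false. A boundary solution would satisfy $Ex=-tx$ with $t\ge0$, contrary to $\langle Ex,x\rangle>0$.

The upper bound rests on the following fact: as seen from $x$, a pseudomonotone mapping can fail to be monotone only through the single direction $Ax$.

**Lemma 3.6.** *If $A:H\to H$ is pseudomonotone and $k$-Lipschitz, then*
$$\langle Ax-Ay,x-y\rangle\ge-2k\|x-y\|\,|\langle\hat Ax,x-y\rangle|\qquad\forall x,y\in H.$$

*Proof.* Put $a=\langle\hat Ax,x-y\rangle$ and $z=y+a\hat Ax$. Then $\langle Ax,z-x\rangle=0$ and $\|x-z\|\le\|x-y\|$. Pseudomonotonicity gives $\langle Ax-Az,x-z\rangle\ge0$. Hence
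$$\langle Ax-Ay,x-y\rangle\ge\langle Ax-Ay,z-y\rangle+\langle Az-Ay,x-z\rangle\ge-2k\|x-y\|\,|a|.\qquad∎$$

*Proof of Theorem 3.2.* (a) We have $\|x_0-y\|\le2=r_0$. Suppose that $r:=\|x_n-y\|\le r_n$.

Assume first that $|\langle\hat A_ix_n,x_n-y\rangle|\le\kappa r$ for every $i$. By Lemma 3.6,
$$\langle Gx_n-Gy,x_n-y\rangle\ge(\mu-2L\kappa)r^2=\tfrac12\mu r^2.$$
Since $y=T_\lambda(y-\lambda Gy)$, the first choice in (3.1) gives
$$\|x_{n+1}-y\|^2\le(1-\lambda\mu+\lambda^2L^2)r^2=(1-4\kappa^2)r^2\le r_{n+1}^2 .$$

Otherwise, one of the other choices gives
$$\|x_{n+1}-y\|^2\le r^2-2\kappa^2rr_n+\kappa^2r_n^2 .$$
The right side is convex in $r$, and it is at most $(1-\kappa^2)r_n^2$ at both $r=0$ and $r=r_n$. So again $\|x_{n+1}-y\|\le r_{n+1}$.

(b) Apply (a) to $B+\frac\varepsilon2I$, with $\mu=\varepsilon/2$ and $L=2$, so that $\kappa=\varepsilon/16$. The method follows all choices in (3.1) down to depth $n$ and outputs a point of least residual for the original problem. This takes at most $(2m+1)^{n+1}$ calls.

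By Theorem 3.1 the modified problem has a solution $y$, and $\operatorname{res}(y)\le\varepsilon/2$ by (3.3). Some computed point lies within $r_n\le2e^{-n\kappa^2/2}\le\varepsilon/6$ of $y$. As $\operatorname{res}$ is $3$-Lipschitz, that point has residual at most $\varepsilon$. ∎

We turn to Theorem 3.3. The plan is to build a pseudomonotone mapping that nearly cancels a linear monotone mapping along a curve of exponential length. Two copies of this curve span a very large square, and positive weights on the two copies can encode a vector field on that square.

Fix a large integer $D$ and put
$$N=2^D-1,\qquad\nu=\frac1{2D},\qquad\mu=\frac\nu{100},\qquad\delta=\frac\mu{30}.$$
We regard complex Hilbert spaces as real ones by taking the real part of the inner product. In particular, we identify $H$ with complex $\ell^2$. Let $J$ be multiplication by the imaginary unit and let $M=\mu I+J$. Then
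$$\langle Mz,z\rangle=\mu\|z\|^2,\qquad\|z\|\le\|Mz\|\le2\|z\|.$$

Take vectors $e_0,\dots,e_N$ and $e'_w$, where $w$ runs over the binary words of length less than $D$, all orthonormal over $\mathbb C$. For $0\le j\le N$ with binary digits $j_1\dots j_D$, most significant first, set
$$v_j=\frac{e_j}{\sqrt2}+\sqrt\nu\sum_{l=1}^DJ^{j_l}e'_{j_1\dots j_{l-1}}.\tag{3.4}$$
For $k\ne j$, only the first differing digit contributes to $\langle Jv_k,v_j\rangle$. Thus
$$\|v_j\|=1,\qquad\langle v_k,v_j\rangle\ge0,\qquad\langle Jv_k,v_j\rangle=\nu\operatorname{sgn}(j-k).\tag{3.5}$$

Let $V$ be the complex span of the $v_j$. Let $u:\mathbb R\to V$ interpolate $u(j)=v_j$ linearly on $[0,N]$ and be constant on $(-\infty,0]$ and on $[N,\infty)$. Then $\frac12\le\|u\|^2\le1$ and $\|u'\|\le2$. Put $d(\sigma)=\min\{\sigma,0\}+\max\{\sigma-N,0\}$, and define
$$h(\sigma,x)=\langle Mu(\sigma),u(\sigma)-x\rangle+\nu\,d(\sigma),\qquad\sigma\in\mathbb R,\ x\in V,$$
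$$\Sigma=\{\rho v_0:0\le\rho\le\tfrac12\}\cup\{\rho u(t):\tfrac12\le\rho\le\tfrac32,\ 0\le t\le N\},$$
$$U=\{x\in V:\operatorname{dist}(x,\Sigma)<3\delta\}.$$
Fix a $\delta^{-1}$-Lipschitz function $\chi:V\to[0,1]$ that equals $1$ where $\operatorname{dist}(x,\Sigma)\le\delta$ and $0$ where $\operatorname{dist}(x,\Sigma)\ge2\delta$.

**Lemma 3.7.** *Let $x=\rho u(t)+\xi\in U$ with $\|\xi\|<3\delta$. Here either $t=0$ and $0\le\rho\le\frac12$, in which case we put $b=0$, or $0\le t\le N$ and $\frac12\le\rho\le\frac32$, in which case we put $b=t+\frac12$. Then*
$$h(\sigma,x)\le-\delta\ \ (\sigma\le b-1),\qquad\partial_\sigma h\ge\frac\nu8\ \text{ a.e. on }[b-1,b],\qquad h(b,x)\ge\delta.\tag{3.6}$$
*Consequently $h(\cdot,x)$ has a smallest zero $\sigma(x)\in(b-1,b)$, and $x\mapsto\sigma(x)$ is locally $(16/\nu)$-Lipschitz on $U$.*

*Proof.* Note that $\|\xi\|<\mu/10$. In the first case, for $\sigma\le0$,
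$$h(\sigma,x)=\mu(1-\rho)-\langle Mv_0,\xi\rangle+\nu\sigma,$$
and (3.6) follows.

In the second case write $h(\cdot,x)=h_1+h_2$, where
$$h_1(\sigma)=\nu d(\sigma)-\rho\langle Ju(\sigma),u(t)\rangle,$$
$$h_2(\sigma)=\mu\langle u(\sigma),u(\sigma)-\rho u(t)\rangle-\langle Mu(\sigma),\xi\rangle .$$
Then $|h_2|\le3\mu$, $|h_2'|\le8\mu$ and $h_1(t)=0$.

Let $[a]$ be the point of $[-1,1]$ nearest to $a$. By (3.5), $\langle Jv_k,u(t)\rangle=\nu[t-k]$. Hence
$$h_1'=\rho\nu\big([t-k]-[t-k-1]\big)\quad\text{on }(k,k+1)\subset[0,N],$$
while $h_1'=\nu$ outside $[0,N]$. So $h_1$ is nondecreasing, and $h_1'\ge\nu/4=25\mu$ a.e. on $[t-\frac12,t+\frac12]$. This gives (3.6).

The same $b$ works for all points near $x$, and $h(\sigma,\cdot)$ is $2$-Lipschitz. The last assertion follows. ∎

Define $P_0:V\to V$ by $P_0x=-\chi(x)Mu(\sigma(x))$ on $U$ and $P_0x=0$ elsewhere.

**Lemma 3.8.** *There is an absolute constant $c_0$ such that $P_0$ is a uniform limit, as $\eta\downarrow0$, of pseudomonotone $(c_0/\nu)$-Lipschitz mappings $P_\eta:V\to V$ with $\|P_\eta x\|\le4$.*

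*Proof.* For $0<\eta<1$ put
$$p(\sigma,x)=e^{h(\sigma,x)/\eta},\qquad\Phi(s,x)=\int_{-\infty}^sp(\sigma,x)\,d\sigma .$$
The function $\Phi$ is finite and $C^1$. It is convex in $x$ and increases from $0$ to $\infty$ in $s$, with $\partial_s\Phi>0$. So the equation $\Phi(s_\eta(x),x)=1$ defines a $C^1$ function $s_\eta$. Set
$$\bar u_\eta(x)=\int_{-\infty}^{s_\eta(x)}u(\sigma)p(\sigma,x)\,d\sigma,\qquad P_\eta=-(\chi+\eta^2)M\bar u_\eta .$$
Then $\|\bar u_\eta\|\le1$ and $\|P_\eta\|\le4$. Moreover, $P_\eta x$ is a positive multiple of
$$\nabla_x\Phi(s_\eta(x),x)=-\eta^{-1}M\bar u_\eta(x).$$

*Pseudomonotonicity.* Suppose that $\langle P_\eta x,y-x\rangle\ge0$. Convexity gives $\Phi(s_\eta(x),y)\ge1$, so $s_\eta(y)\le s_\eta(x)$. Therefore
$$\Phi(s_\eta(y),x)\le1=\Phi(s_\eta(y),y).$$
By convexity again, $\langle P_\eta y,x-y\rangle\le0$.

*The derivative.* Write $s=s_\eta(x)$. Differentiating $\Phi(s_\eta(x),x)=1$ and the definition of $\bar u_\eta$, we obtain
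$$\bar u_\eta'(x)z=\frac1\eta\int_{-\infty}^s\big(u(s)-u(\sigma)\big)\langle Mu(\sigma),z\rangle\,p(\sigma,x)\,d\sigma .$$
Put $I(x)=\int_{-\infty}^s\|u(s)-u(\sigma)\|\,p(\sigma,x)\,d\sigma$, so that $I(x)\le2$. Then
$$\|\bar u_\eta'(x)\|\le2I(x)/\eta,\qquad\|\bar u_\eta(x)-u(s)\|\le I(x).\tag{3.7}$$
In particular, $\eta^2\bar u_\eta$ is $4\eta$-Lipschitz on $V$.

*Estimates on $U$.* All limits below are taken as $\eta\downarrow0$ with $D$ fixed, and are uniform in $x\in U$. By (3.6), and since $\partial_\sigma h=\nu$ for $\sigma<0$,
$$\Phi(b-1,x)\le(N+1+\eta/\nu)e^{-\delta/\eta}=o(\eta).$$
The functions $h(\cdot,x)$, $x\in U$, have a common Lipschitz constant, so $\sigma(x)$ stays uniformly away from $b-1$ and $b$. For each small fixed $\tau>0$, (3.6) then gives
$$\Phi(\sigma(x)-\tau,x)\to0,\qquad\Phi(\sigma(x)+\tau,x)\to\infty.$$
Hence $s_\eta(x)\to\sigma(x)$, and $s\in[b-1,b]$ for small $\eta$.

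On $[b-1,b]$ we have $\partial_\sigma p\ge\frac{\nu}{8\eta}p$, so $\int_{b-1}^\sigma p\le\frac{8\eta}\nu p(\sigma,x)$. Integrating this over $\sigma\in[b-1,s]$ gives
$$\int_{b-1}^s(s-\sigma)p(\sigma,x)\,d\sigma\le\frac{8\eta}\nu .$$
Thus $I(x)\le16\eta/\nu+o(\eta)$. By (3.7), $\bar u_\eta(x)\to u(\sigma(x))$ uniformly on $U$, and $\|\bar u_\eta'\|\le34/\nu$ on $U$ for small $\eta$.

The support of $\chi$ lies in the open set $U$. Therefore $P_\eta\to P_0$ uniformly on $V$. For small $\eta$, the mapping $P_\eta$ is locally, and hence globally, Lipschitz with constant $2(\delta^{-1}+34/\nu+4\eta)\le c_0/\nu$. ∎

From now on $\eta$ is so small that Lemma 3.8 applies and $\|P_\eta x-P_0x\|\le\mu/300$ on $V$.

**Lemma 3.9.** *Let $x\in V$, $\varphi\in[\frac12,\frac32]$ and $\|Mx+\varphi P_\eta x\|\le\mu/200$. Then $\chi(x)=1$. Moreover, $\sigma(x)<0$ if $\varphi\le\frac9{10}$, and $\sigma(x)>N$ if $\varphi\ge\frac{11}{10}$.*

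*Proof.* We have $\|Mx+\varphi P_0x\|\le\mu/100$. If $\chi(x)=0$, then $\|x\|\le\mu/100<\delta$. Since $0\in\Sigma$, this forces $\chi(x)=1$, a contradiction. So $x\in U$.

Put $\sigma=\sigma(x)$ and $\rho=\varphi\chi(x)$. Then $\|x-\rho u(\sigma)\|\le\mu/100$, and the equation $h(\sigma,x)=0$ gives
$$\big|\mu(1-\rho)\|u(\sigma)\|^2+\nu d(\sigma)\big|\le\mu/50 .$$
As $\|u(\sigma)\|^2\ge\frac12$, it follows that $\sigma<0$ if $\rho\le\frac9{10}$, and $\sigma>N$ if $\rho\ge\frac{11}{10}$.

In particular, $u(\sigma)=v_0$ if $\rho<\frac12$. So $\rho u(\sigma)\in\Sigma$ in every case. Hence $\operatorname{dist}(x,\Sigma)\le\delta$, which gives $\chi(x)=1$ and $\rho=\varphi$. ∎

The last lemma transfers the construction to the unit ball.

**Lemma 3.10.** *Let $C$ be the closed unit ball of $H$, let $F=0$ and let $0<\beta\le1$. Suppose that $P:H\to H$ satisfies $\|Pz\|\le9$ for all $z$, and put*
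$$Gx=\beta Mx+\frac\beta{20}P(20x).$$
*If $x\in C$ and $\operatorname{res}(x)\le\beta\mu/4000$, then $z=20x$ satisfies $\|Mz+Pz\|\le\mu/200$.*

*Proof.* Let $x'=P_C(x-Gx)$. Then $x-x'=Gx+tx'$ for some $t\ge0$, and $\|x'\|=1$ if $t>0$. If $t>0$, then $\|(\beta M+tI)x'\|\ge\beta$, so
$$\operatorname{res}(x)\ge\beta-2\beta\operatorname{res}(x)-\tfrac9{20}\beta\ge\beta/2 .$$
This is false. Hence $t=0$ and $\|Gx\|=\operatorname{res}(x)$, which gives the assertion. ∎

*Proof of Theorem 3.3.* Below we construct pseudomonotone mappings $\tilde A_i:H\to H$ whose sum has norm at most $9$. Their Lipschitz constants will be at most an absolute constant times $1/\nu$. Each will factor through a linear map of finite rank, and so will be $(w,s)$-continuous. We then put
$$B=\beta M,\qquad A_ix=\frac\beta{20}\tilde A_i(20x),\qquad\beta=c_1\nu .$$
The absolute constant $c_1\le1/200$ is chosen so that the Lipschitz constants have sum at most $1$. Since $\beta\le\mu/2$, the mapping $B$ is $1$-inverse-strongly monotone.

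Given a small $\varepsilon$, let $D$ be the largest integer for which $\beta\mu/4000\ge\varepsilon$. Then $D\ge c_2\varepsilon^{-1/2}$ for an absolute $c_2>0$. We work in the variable $z=20x$ and call $z$ *successful* if
$$\Big\|Mz+\sum_i\tilde A_iz\Big\|\le\mu/200 .$$
By Lemma 3.10, it is enough to show that finding a successful point requires a number of calls exponential in $D$.

(a) *A random field on the plane.* Put $\ell=2^{D/2}$, so that $\ell\ge D+2$ for large $D$. Let $a_0,a_1,\dots$ be independent and uniformly distributed on $[0,\ell]$. Let $g$ be the piecewise linear function with $g(j\ell)=a_j$, extended by $g(s)=a_0$ for $s<0$. Put $w(s)=\max\{1,2^{D+2-s}\}$ and
$$\Psi(q)=\begin{cases}(\cos\pi q,\,-\sin\pi q),&|q|\le1,\\(-1,0),&|q|\ge1,\end{cases}\qquad f(s,t)=\Psi\Big(\frac{t-g(s)}{w(s)}\Big).$$
Since $|g'|\le1$ and $|w'|\le w$ a.e., the field $f=(f_1,f_2)$ is $10$-Lipschitz, and $\|f\|=1$. For $(s,t)\in[-1,N+1]^2$ it satisfies
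$$f_1>0\ \text{ if }s<0,\qquad f_2\ge0\ \text{ if }t<0,\qquad f_2\le0\ \text{ if }t>N.\tag{3.8}$$

*The operators.* Choose two complex-orthogonal copies of $V$ in $H$, and let $z^1,z^2$ be the components of $z$ in them. For $i=1,2$ define
$$\varphi_i(z)=1+\tfrac12\chi(z^1)\chi(z^2)f_i\big(\sigma(z^1),\sigma(z^2)\big),$$
with the value $1$ if $z^1\notin U$ or $z^2\notin U$. Put $\tilde A_iz=\varphi_i(z)P_\eta z^i$, taken in the $i$th copy.

By Lemma 3.7, $\varphi_i:H\to[\frac12,\frac32]$ is $O(1/\nu)$-Lipschitz. By Lemma 3.8, the $\tilde A_i$ have the properties listed at the start of the proof. Each call can be answered from at most one value of $f$.

*Successful points.* Let $z$ be successful. Both copies of $V$ reduce $M$, so Lemma 3.9 applies to each component. It gives $\chi(z^1)=\chi(z^2)=1$. Hence $\varphi_i(z)=1+\frac12f_i(s,t)$, where $(s,t)=(\sigma(z^1),\sigma(z^2))$.

If $f_2(s,t)\le-\frac15$, Lemma 3.9 gives $t<0$. If $f_2(s,t)\ge\frac15$, it gives $t>N$. Both conclusions contradict (3.8). So $|f_2(s,t)|<\frac15$, and therefore $|f_1(s,t)|>\frac15$. The case $f_1(s,t)<-\frac15$ gives $s<0$, again contrary to (3.8). Thus every successful point satisfies
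$$s>N\quad\text{and}\quad f(s,t)\ne(-1,0).\tag{3.9}$$

*Counting calls.* Fix the random choices of the method, and count its output as a last call. Suppose that there are at most $\ell/16$ calls in all.

Consider a simulated run in which the $n$th call is answered with the true value $f(s,t)$ if $s\le n\ell$, and with $(-1,0)$ otherwise. In this run the $n$th answer uses only $a_0,\dots,a_n$, so the position of the $n$th call depends only on $a_0,\dots,a_{n-1}$.

If that call has $s>n\ell$, then $w(s)=1$ and $g(s)$ is a convex combination of $a_j$ and $a_{j+1}$ for some $j\ge n$. One of the two coefficients is at least $\frac12$. Given $a_0,\dots,a_{n-1}$, the variable $g(s)$ therefore has density at most $2/\ell$. The simulated value can be wrong only if $|t-g(s)|<1$, and this has probability at most $4/\ell$.

With probability at least $3/4$, then, all simulated values are correct and the simulated run is the true run. In that event the output violates (3.9), because $\ell^2/16\le N$. Averaging over the random choices of the method, we find one function $g$ for which it fails with probability at least $3/4$. As $\ell=2^{D/2}$, this proves (a).

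(b) Let $V_q$ be the complex span of $v_0,\dots,v_q$. We first show that
$$x\in V_q\cap U\ \Rightarrow\ \sigma(x)<q+2,\qquad\text{and hence}\qquad P_0(V_q)\subset V_{q+2}.\tag{3.10}$$
Write $x=\rho u(t)+\xi$ as in Lemma 3.7. If $t\ge q+1$, then $\rho\ge\frac12$, so $\langle\rho u(t),e_j\rangle\ge1/(4\sqrt2)>3\delta$ for some $j>q$. This is impossible, since $x\perp e_j$. So $t<q+1$, and (3.10) follows from Lemma 3.7.

We take $\tilde A_1=\frac32QP_\eta Q^*$, where the complex-linear isometry $Q:V\to H$ is built during the run. Suppose that the method makes $n$ calls, with $2n+2\le N$. Start with any isometry on $V_0$.

When the $j$th call is made at $z_j$, the map $Q$ is already defined on $V_{2j-2}$. Extend it to $V_{2j}$, choosing the new directions complex-orthogonal to $z_1,\dots,z_j$. All later extensions will also be orthogonal to these points. Thus $Q^*z_j$ lies in $V_{2j-2}$ and is already determined. By (3.10) the vector $\frac32QP_0Q^*z_j$ is determined as well, and we return it, scaled by $\beta/20$, as the answer.

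When the method outputs $z$, extend $Q$ to all of $V$ with new directions complex-orthogonal to $z_1,\dots,z_n,z$. Then $Q^*z\in V_{2n}$.

The run has not involved $\eta$, and it has used only finitely many positive tolerances. By Lemma 3.8 we may now choose $\eta$ so small that every answer was admissible for $\tilde A_1$.

If $z$ were successful, applying $Q^*$ and Lemma 3.9 with $\varphi=\frac32$ would give $\sigma(Q^*z)>N$. But (3.10) gives $\sigma(Q^*z)<2n+2\le N$. So the method fails, and (b) follows because $N=2^D-1$. ∎

**Remark 3.11.** (1) In Theorem 3.3(a) the directions of $A_1x$ and $A_2x$ are known in advance at every point. The difficulty lies entirely in two positive scalar weights, which have no effect on the separate solution sets $VI(C,A_i)$.

(2) As a uniform limit of pseudomonotone mappings, $P_0$ is quasimonotone: $\langle P_0x,y-x\rangle>0$ implies $\langle P_0y,y-x\rangle\ge0$. Using $P_0$ in place of $P_\eta$ shows that Theorem 3.3(b) holds with exact calls if $A_1$ is only required to be quasimonotone.

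(3) We claim no exponential lower bound for a single pseudomonotone summand with exact calls, and no upper bound for inexact calls. For $m\ge2$, the exact power of $1/\varepsilon$ in $\log\mathcal N(\varepsilon)$ lies between $1/2$ and $2$ and is not determined here.
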